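\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A short proof of the threshold structure of equilibrium abandonment in an $M/G/1$ queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an observable $M/G/1$ queue in steady state, whose identical customers wait exactly as long as their expected utility is positive. A theorem of Sherzer and Kerner states that, when the service time has increasing mean residual life, a symmetric Nash equilibrium is described by two finite sequences of thresholds. We prove this by one induction on a customer's place in line, with no differential equations and no computation of the steady state. The service time needs only a density and a finite mean. We also correct the equations for the thresholds and show that a pure symmetric equilibrium may fail to exist. If the hazard rate is bounded, an equilibrium with randomized thresholds always exists.
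\end{abstract}

\section{Introduction}

A customer who can see the line in front of him learns while he waits, and what he learns may persuade him to leave. In the classical models of abandonment, such as those of Barrer~\cite{Barrer} and Baccelli, Boyer and Hebuterne~\cite{BBH}, his patience is part of the input. In strategic models he chooses it. His choice depends on the patience of the others, so the object of study is a Nash equilibrium.

The strategic approach goes back to Naor~\cite{Naor}, whose customers join an observable $M/M/1$ queue when it is short enough and never regret doing so. Rational abandonment from unobservable Markovian queues was analyzed by Hassin and Haviv~\cite{HH}, Mandelbaum and Shimkin~\cite{MS} and Haviv and Ritov~\cite{HR}. There a waiting customer sees nothing, so his strategy is just a deadline. Cripps and Thomas~\cite{CT} studied an observable queue whose server may be broken, in which one abandonment can set off a mass exit. Kerner~\cite{K11} treated balking in the observable $M/G/1$ queue, one queue length at a time.

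Sherzer and Kerner~\cite{SK} added abandonments to the observable $M/G/1$ queue, assuming increasing mean residual life (IMRL). Their Theorem~1 says that the equilibrium is given by two finite sequences of thresholds, one for customers who have seen a service completion and one for those who have not.\footnote{All references to the content of~\cite{SK} are to its arXiv version.} Their proof, the only one we know of, derives the utilities from differential equations and uses IMRL to make them monotone. It expresses the maximum queue length through a conditional service age, which is obtained from a multidimensional Markov process.

Our proof rests on the following observation. Between two departures from the line ahead of him, a customer sees nothing of use. Over such a stretch his strategy is a deadline, just as in an unobservable queue, and his threshold is the first maximizer of a continuous function. No monotonicity is involved, so IMRL can be dropped. The finiteness of the sequences takes one line when the hazard rate is bounded, as it is for the Pareto and hyperexponential distributions, and a counting argument otherwise. The formula for the value of a deadline is the one used in~\cite{MS}. The idea that a customer should follow a better informed predecessor out of the queue is taken from~\cite{SK}; see also~\cite{CT}.

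We differ from~\cite{SK} on two points. First, the utility formulas there omit the value of being able to leave later. This does not affect the statement of the theorem, but it changes the values of the thresholds. Second, the proof in~\cite{SK} describes an equilibrium without showing that one exists. The theorem has to be read in this way, since we give an IMRL example with no pure symmetric equilibrium.

Section~\ref{sec:model} sets out the model, the utilities and the strategy profile. Section~\ref{sec:results} proves the theorem and revisits the numerical example of~\cite{SK}, and Section~\ref{sec:concl} concludes. The appendix deals with existence and is not used in the proof of the theorem.

\section{Model formulation}\label{sec:model}

\subsection{Model description}\label{sec:desc}

Customers arrive in a Poisson process of rate $\lambda$ and are served by one server in order of arrival. Service times are independent copies of a random variable $X$ with a finite mean, density $f$ and cdf $F$. We write $\bar F=1-F$, and $h=f/\bar F$ for the hazard rate. A customer gains $V>0$ on reaching the server and pays $C>0$ per unit of time until then. He may leave at any moment, and leaving on arrival is balking. He is in \emph{place} $n$ if $n$ customers are ahead of him, so place $0$ is the server. Decisions due at the same instant are taken from the front of the line to the back.

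A customer has a clock. From his arrival onwards he sees his place, the service completions and the abandonments. Those behind him arrive independently of the past, and whatever they see of the customers ahead of him, he sees too. Hence neither their moves nor their knowledge can tell him anything new about the customers ahead or the service times. Beliefs keep this property if someone behind him deviates. In particular, it is immaterial whether he sees later arrivals.

\subsection{Utility function}

A customer's \emph{utility} at a given moment is the supremum, over all plans for when to leave, of his conditional expected reward less his future waiting cost. It is nonnegative, since he can leave at once. As in~\cite{SK}, customers stay while their utility is positive and leave as soon as it is zero. Precisely, an \emph{equilibrium} is a common strategy such that
\begin{itemize}
\item the system, which regenerates whenever it empties, has a steady state; and
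\item in this steady state each customer obeys the rule just stated, whatever he and those behind him have done so far.
\end{itemize}

Two families of functions will turn out to give the utilities. For the first, put $v_0=V$ and $T_0=\infty$, and for $n\ge1$ let
\begin{equation}\label{eq:T}
g_n(t)=v_{n-1}F(t)-C\int_0^t\bar F(x)\,dx,\qquad v_n=\max_{0\le t\le\infty}g_n(t).
\end{equation}
Let $T_n\in[0,\infty]$ be the smallest maximizer of $g_n$.

\begin{lem}\label{lem:T}
The sequence $T_n$ is nonincreasing and tends to $0$. Moreover, $0\le v_n\le F(T_n)v_{n-1}$, and so $K^nv_n\to0$ for every $K>0$.
\end{lem}

\begin{proof}
The bounds on $v_n$ are immediate from~\eqref{eq:T}, and they show that $v_n$ decreases to a limit. Hence $C\int_0^{T_n}\bar F\le v_{n-1}-v_n\to0$, so $T_n\to0$ and $F(T_n)\to0$. Since $g_{n+1}=g_n-(v_{n-1}-v_n)F$, we have $g_{n+1}(t)\le g_{n+1}(T_n)$ for $t\ge T_n$. Thus $T_{n+1}\le T_n$.
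\end{proof}

For the second family, inspect the steady state at time $0$. Let $N$ be the number of customers present, $R$ the time until the first of them departs, and $D$ the event that this departure is a service completion. Let $r_n(t)=\PP(N=n,\,R>t)$, and let $b_n$ be the density of the measure $\PP(N=n,\,D,\,R\in dt)$, which exists because $X$ has a density. For $n\ge1$ put
\begin{equation}\label{eq:S}
\Phi_n(s)=\int_0^s\bigl(v_{n-1}b_n(t)-Cr_n(t)\bigr)\,dt .
\end{equation}
This is a continuous map from $[0,\infty]$ to $[-\infty,V]$. Let $S_n$ be its smallest maximizer.

\subsection{Strategy profile}

Following~\cite{SK}, a waiting customer is of type \textbf{i} if he has seen a service completion, and of type \textbf{ii} otherwise. The \emph{two-sequence profile} with thresholds $\{T_1,\dots,T_{n_{\max}-2}\}$ and $\{S_1,\dots,S_{n_{\max}-1}\}$ is as follows. An arrival joins if and only if he finds fewer than $n_{\max}$ customers. In place $n$, a type \textbf{i} customer leaves when the time since the last completion reaches $T_n$, and a type \textbf{ii} customer leaves when the time since his arrival reaches $S_n$. Either one leaves at once if someone ahead of him abandons.

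\section{Results}\label{sec:results}

\subsection{Customers' best responses}

\begin{prop}\label{prop:br}
In equilibrium the following hold for every $n\ge1$.
\begin{enumerate}
\item[(a)] A customer who enters place $n$ at a service completion has utility $v_n$. He leaves after $T_n$ time units, unless someone ahead departs first.
\item[(b)] A customer who enters place $n$ on arrival leaves after $S_n$ time units, unless someone ahead departs first.
\item[(c)] A customer who, when his turn to decide comes, has just reached place $n$ through abandonments has utility $0$ and leaves.
\end{enumerate}
\end{prop}

\begin{proof}
Assume the claims for places $1,\dots,n-1$; for $n=1$ there is nothing to assume. Tag a customer in place $n$. By the hypothesis, those ahead of him ignore everyone behind them. Let $R$ be the time until one of them departs, and $D$ the event that this departure is a completion.

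If he stays until $R$, his utility on $D$ becomes $v_{n-1}$, by (a) or because $v_0=V$. Off $D$ it becomes $0$, by (c). Before $R$ nothing happens ahead of him, and what happens behind him is uninformative. Up to time $R$, any plan is therefore a deadline $s$, possibly random but independent of $(R,D)$. With the best continuation, the deadline $s$ is worth
\begin{equation}\label{eq:phi}
\varphi(s)=v_{n-1}\PP(D,\,R\le s)-C\,\EE\min(R,s),
\end{equation}
where $\PP$ is his current belief. So his utility is $\max\varphi$. After $t$ more time units with no departure ahead, it is
\[
\max_{s\ge t}\ \frac{\varphi(s)-\varphi(t)}{\PP(R>t)} .
\]
This is positive before the smallest maximizer of $\varphi$ and zero at it, so that is when he leaves. It remains to identify $\varphi$.

(a) A new service has just begun, and the waiting customers ahead have deadlines $T_1\ge\dots\ge T_{n-1}$. Thus $R=\min(X,T_{n-1})$ and $\varphi(s)=g_n(\min(s,T_{n-1}))$. As $T_n\le T_{n-1}$, the maximum is $v_n$ and the smallest maximizer is $T_n$.

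(b) Poisson arrivals see the steady state~\cite{Wolff}, so $\varphi=\Phi_n/\PP(N=n)$.

(c) Nobody has just abandoned a place $j<n$. Otherwise, by the hypothesis, everyone in between would have followed, and the tagged customer would be in place $j$ or better. So he stands behind the same $n$ customers as the one who has just left place $n$. That predecessor had utility $0$, so $\varphi\le0$ under the predecessor's belief. The tagged customer knows nothing about $(R,D)$ that the predecessor did not know (Section~\ref{sec:desc}). By the tower property, his own $\varphi$ is an average of such nonpositive functions, and his utility is $0$.
\end{proof}

\subsection{The maximum length of the queue}

\begin{prop}\label{prop:fin}
In equilibrium, $S_n=0$ for some $n$.
\end{prop}

\begin{proof}
If $h\le H$ for a constant $H$, then $b_n\le Hr_n$, so $S_n=0$ as soon as $v_{n-1}H\le C$, and Lemma~\ref{lem:T} finishes the proof. What follows is needed only for unbounded $h$.

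Suppose that $S_n>0$ for all $n$. Then $\Phi_n(S_n)>0$, that is,
\begin{equation}\label{eq:gain}
\lambda C\int_0^{S_n}r_n<v_{n-1}y_n,\qquad\text{where}\quad y_n=\lambda\int_0^{S_n}b_n .
\end{equation}
In particular, all $v_n$ and $y_n$ are positive. We derive incompatible bounds on $y_{n+1}/y_n$. Throughout, $n$ is large, so that $v_n$, $T_n$ and $F(T_n)$ are as small as we need.

\emph{Counting.} Let $z_n$ be the rate of completions that occur while place $n$ is occupied. Those at which its occupant is of type \textbf{ii} have rate $y_n$. Type \textbf{i} customers enter place $n$ at rate $z_{n+1}\le z_n$, so $z_n\le y_n+F(T_n)z_n$. The event $\{N=n+1,\,D,\,R\in dt\}$ requires a completion in $dt$ with place $n$ occupied. Hence
\begin{equation}\label{eq:b}
b_{n+1}\le z_n\le2y_n .
\end{equation}

Next we split according to the type of the last customer, in the spirit of~\cite{K08}. Let $r^*_{n+1}\le r_{n+1}$ and $b^*_{n+1}\le b_{n+1}$ be the parts in which he is of type \textbf{ii}. Such a customer arrived some time $u$ ago, found $n$ others, and now has nobody behind him. Given that he and those $n$ are still present, nobody is behind him with a probability $w_n(u)\in[e^{-\lambda u},1]$, independently of the state of those ahead. Integrating over $u=x-t$ gives
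\begin{equation}\label{eq:star}
\bigl(r^*_{n+1}(t),\,b^*_{n+1}(t)\bigr)=\lambda\int_0^{S_n}\mathbf 1_{\{x>t\}}\,w_n(x-t)\,\bigl(r_n(x),\,b_n(x)\bigr)\,dx .
\end{equation}
By Little's law, place $n$ holds a type \textbf{i} customer with probability at most $z_{n+1}T_n$. This case therefore contributes at most $\lambda z_{n+1}T_n\le y_{n+1}/2$ to $y_{n+1}$, and
\begin{equation}\label{eq:half}
y_{n+1}\le2\lambda\int_0^{S_{n+1}}b^*_{n+1}.
\end{equation}

\emph{Upper bound.} Put $M_n=\lambda^2\int_0^{S_n}xb_n(x)\,dx$. The integral is at most $\EE[\min(R,S_n);N=n]=\int_0^{S_n}r_n$. So \eqref{eq:half}, \eqref{eq:star} and \eqref{eq:gain} give
\begin{equation}\label{eq:up}
y_{n+1}\le2M_n\le(2\lambda/C)\,v_{n-1}y_n .
\end{equation}

\emph{Lower bound.} Put $\tau=y_n/(8\lambda y_{n-1})$. The kernel in~\eqref{eq:star} is at least $1-\mathbf 1_{\{x\le t\}}-\lambda x$. So by \eqref{eq:b} and \eqref{eq:up},
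\begin{equation}\label{eq:low}
b_{n+1}(t)\ge y_n-2\lambda ty_{n-1}-M_n\ge y_n/2,\qquad t\le\tau .
\end{equation}
We claim that $S_{n+1}\ge\tau$. Suppose not. Since $\Phi_{n+1}(\tau)\le\Phi_{n+1}(S_{n+1})$ and $r_{n+1}$ is nonincreasing, \eqref{eq:low} gives $Cr_{n+1}(S_{n+1})\ge v_ny_n/2$. By~\eqref{eq:b}, $v_nb_{n+1}\le4Cr_{n+1}$ on $[0,S_{n+1}]$, and so $v_nb^*_{n+2}\le4Cr_{n+2}$ by~\eqref{eq:star}. Now \eqref{eq:half} and \eqref{eq:gain} give
\[
v_ny_{n+2}\le8\lambda C\int_0^{S_{n+2}}r_{n+2}<8v_{n+1}y_{n+2},
\]
which is false because $v_{n+1}/v_n\to0$. This proves the claim.

By the claim and~\eqref{eq:low}, $y_{n+1}\ge\lambda\tau y_n/2=y_n^2/(16y_{n-1})$. So the positive sequence $16^ny_{n+1}/y_n$ is eventually nondecreasing. But it tends to $0$ by~\eqref{eq:up} and Lemma~\ref{lem:T}, a contradiction.
\end{proof}

\subsection{The Nash equilibrium}

\begin{thm}\label{thm:main}
Let the service time have a density and a finite mean. Every equilibrium is a two-sequence profile with $n_{\max}<\infty$ and with thresholds $\{T_1,\dots,T_{n_{\max}-2}\}$ and $\{S_1,\dots,S_{n_{\max}-1}\}$ in $(0,\infty]$. Thus a customer's threshold depends on his history only through his type and the number $n$ of customers ahead of him. The value $T_n$ is determined by $n$ and the model input through~\eqref{eq:T}. The value $S_n$ is determined through~\eqref{eq:S} by $n$, the model input and the steady state, which an individual takes as given.

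Conversely, consider a two-sequence profile with these $T_n$, in which $S_1,\dots,S_{n_{\max}-1}$ and $0$ are the smallest maximizers of the functions $\Phi_1,\dots,\Phi_{n_{\max}}$ that it generates. Then no customer gains by any deviation.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:fin}, $n_{\max}=\min\{n\ge1:S_n=0\}$ is finite. By Proposition~\ref{prop:br}, an arrival joins if he finds fewer than $n_{\max}$ customers and balks if he finds $n_{\max}$. So the last place ever occupied is $n_{\max}-1$. A type \textbf{i} customer has moved up at least once, so his place is at most $n_{\max}-2$. Proposition~\ref{prop:br} now says that everyone follows the two-sequence profile. For $1\le n\le n_{\max}-2$ we have $S_{n+1}>0$, hence $v_n>0$ and $T_n>0$.

For the converse, the customers ahead of a deviator follow the profile. The induction of Proposition~\ref{prop:br} then computes his utility in each place, and shows that the profile attains it.
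\end{proof}

The next proposition, proved in the appendix, shows that existence cannot be added to the theorem, even under IMRL. It also gives a substitute.

\begin{prop}\label{prop:ex}
(a) There are $\lambda,V,C$ and an IMRL service time with bounded hazard rate for which no two-sequence profile is a Nash equilibrium.

(b) Suppose that $h$ is bounded and that each arrival may draw his threshold $S_n\in[0,\infty]$ by a private lottery. Then some two-sequence profile with such lotteries and with finite $n_{\max}$ is a Nash equilibrium.
\end{prop}

\subsection{Numerical result}

The example in~\cite{SK} has $V=4.85$, $C=1$ and $\bar F(t)=0.95e^{-t}+0.05e^{-t/5}$. Here
\[
g_1'(t)=3.6575\,e^{-t}-0.0015\,e^{-t/5},\qquad T_1=\frac54\ln\frac{3.6575}{0.0015}\approx9.75 .
\]
The value reported in~\cite{SK} is $7.73$, the age at which a commitment to wait until served stops being profitable. At that age $Vh(t)\approx1.12>C$, so it still pays to wait a little longer and then leave. This option is what Propositions~2 and~3 of~\cite{SK} omit, and it is why \eqref{eq:T} and \eqref{eq:S} replace the threshold equations given there.

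\section{Conclusions}\label{sec:concl}

A customer can reach a place in three ways. A completion gives the threshold $T_n$, an arrival gives $S_n$, and an abandonment gives $0$. All three come from formula~\eqref{eq:phi}, whatever the shape of the hazard rate. In particular, Theorem~\ref{thm:main} covers non-monotone hazard rates outside the IMRL class, which were left aside in~\cite{SK}. Three limitations remain.
\begin{enumerate}
\item Customers are identical. Part (c) of Proposition~\ref{prop:br} depends on this.
\item The $T_n$ come from a scalar recursion, but the $S_n$ solve a fixed-point problem. We do not claim that its solution is unique.
\item Existence with lotteries is proved only for a bounded hazard rate.
\end{enumerate}

\appendix
\section{Proof of Proposition~\ref{prop:ex}}

\begin{proof}[Proof of (a)]
Let $\beta(x)=e^{-x}\min\{1,(1+x)^+\}$, so that $0\le\beta\le\beta(0)=1$. For $x\ge0$ let
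\[
\psi(x)=3\beta(x-200)+2\beta(x-300)+2\beta(x-500)-(199-x)^+e^{-x},
\]
and put $\psi(\infty)=0$. Then $\psi$ is negative exactly on $[0,199)$, and $e^x\psi(x)$ is bounded, Lipschitz and nondecreasing.

Take $V=C=1$ and $\lambda=1/\varepsilon$ with $\varepsilon$ small. Let
\[
m(x)=1+\varepsilon e^x\psi(x)-\varepsilon^2e^{-x},\qquad h=(1+m')/m .
\]
Since $(m\bar F)'=-\bar F$, the service time with hazard rate $h$ has the strictly increasing mean residual life $m$. As $\varepsilon\to0$, $h\to1$ uniformly. Hence the functions $\psi_\varepsilon=(m-1)\bar F/\varepsilon$ converge uniformly to $\psi$, and they are bounded in modulus by a fixed multiple of $e^{-x/2}$. Also,
\begin{equation}\label{eq:psi}
F(a+s)-F(a)-\int_a^{a+s}\bar F=\varepsilon\bigl(\psi_\varepsilon(a+s)-\psi_\varepsilon(a)\bigr).
\end{equation}

Suppose that Nash equilibria with $S_1=S_\varepsilon$ exist along a sequence $\varepsilon\to0$, where $S_\varepsilon=0$ stands for $n_{\max}=1$. We may assume that $S_\varepsilon\to S\in[0,\infty]$. By~\eqref{eq:psi}, $v_1=O(\varepsilon)$. So $v_1\sup h<1$, nobody joins behind two customers, and every service starts with nobody waiting.

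As long as a service lasts, the arrivals who find one customer come at the ages $A_j=jS_\varepsilon+E_0+\dots+E_j$, $j\ge0$. Here the $E_i$ are independent exponentials of mean $\varepsilon$, and $0\cdot\infty=0$. By~\eqref{eq:psi}, $\Phi_1(s)$ is a positive multiple of $\Psi_\varepsilon(s)-\Psi_\varepsilon(0)$, where
\[
\Psi_\varepsilon(s)=\sum_{j\ge0}\EE\,\psi_\varepsilon(A_j+s).
\]
So $S_\varepsilon$ maximizes $\Psi_\varepsilon$.

If $S=0$, put $d=S_\varepsilon+\varepsilon$. Then $d\,\Psi_\varepsilon(s)=\int_0^\infty\EE\,\psi_\varepsilon(A_{\lfloor x/d\rfloor}+s)\,dx$. Moreover, $A_{\lfloor x/d\rfloor}\to x$ in probability and $\EE e^{-A_j/2}\le e^{-jd/4}$. By dominated convergence, $s=0$ maximizes $\int_s^\infty\psi$. This is false, since $\psi<0$ near $0$.

If $S>0$, dominated convergence shows that $S$ maximizes $P(s)=\sum_{j\ge0}\psi(s+jS)$. This is false too, as the following three cases show.
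\begin{itemize}
\item If $S<199$, then $P(2S)-P(S)=-\psi(S)>0$.
\item If $199\le S\le210$, then $P(S)\le3\beta(S-200)+0.01$, whereas $P(300)\ge2+2\beta(S-200)$.
\item If $S>210$, at most one multiple of $S$ lies in $[299,310]\cup[499,510]$. Hence $P(S)\le2.01$, whereas $P(200)\ge3$.
\end{itemize}
In the last two cases, $0.01$ covers the terms in which $\beta$ is evaluated outside $[-1,10]$. They total at most $7e^{-10}/(1-e^{-199})$. Thus every sufficiently small $\varepsilon$ gives an example.
\end{proof}

\begin{proof}[Proof of (b)]
Fix $n^*$ with $v_{n^*-1}\sup h\le C$. Balking in place $n^*$ is then optimal, and we prescribe it. An arrival in place $n<n^*$ draws his threshold from a law $\sigma_n$ on $[0,\infty]$. The vectors $\sigma=(\sigma_n)$ form a convex set, compact under weak convergence. Let $\Phi_n(s;\sigma)$ be the function~\eqref{eq:S} for the resulting steady state.

It suffices to find $\sigma$ such that each $\sigma_n$ is carried by the maximizers of $\Phi_n(\cdot\,;\sigma)$. Indeed, a customer's utility is zero at every maximizer, so the induction of Proposition~\ref{prop:br} again shows that no deviation pays.

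Let $\sigma^k\to\sigma$, and couple the draws so that they converge almost surely. Almost surely, no drawn deadline expires together with a completion, another customer's arrival or another customer's deadline. Hence the departure times in a busy cycle converge. Each cycle is no longer than that of the $M/G/1$ queue with capacity $n^*$ and no abandonments, which has a finite mean. By the renewal-reward theorem and dominated convergence, $\Phi_n$ is jointly continuous in $(s,\sigma)$ for $s<\infty$. It is upper semicontinuous at $s=\infty$, because
\[
\Phi_n(s;\sigma)\le\Phi_n(s_0;\sigma)+V\lambda\int_{s_0}^\infty\bar F,\qquad s\ge s_0 .
\]
So limits of maximizers are maximizers.

Now map $\sigma$ to the set of vectors of laws carried by these maximizers. This correspondence has nonempty convex values and a closed graph. By Glicksberg's theorem~\cite{Gl}, every such correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point. This fixed point is the required $\sigma$.
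\end{proof}

\end{document}
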